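# A Short Proof of the Greedy Guarantee for Learning String Transformations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rule such as `Rd` → `Road` explains a difference between two matching strings. Arasu, Chaudhuri and Kaushik gave a greedy algorithm for learning $k$ such rules from examples. Their main theorem, stated without proof, says that it achieves at least $\frac12(1-e^{-2})$ of the optimal unweighted coverage when rules relate single tokens and there are no prior rules. We prove the theorem by crossing entries off one list. The proof uses only the pigeonhole principle and $1-z\le e^{-z}$. We also extend it to prior and learned rules of bounded length, and show that the original constant is the best one valid for all $k$.

## 1. INTRODUCTION

Two records of the same entity often use different words, as in `Mt Rd` and `Mount Road`. Arasu, Chaudhuri and Kaushik [1] learn such variations by seeking $k$ rules that align as many tokens as possible in a collection of matching strings. Each token may be aligned only once, so rules compete. In the pair above, applying the wrong rule `Mt` → `Road` blocks both `Mt` → `Mount` and `Rd` → `Road`.

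Because of this competition, the objective is not submodular. On our pair, `Rd` → `Road` adds nothing to the collection {`Mt` → `Road`}. Yet it adds two tokens to the larger collection {`Mt` → `Road`, `Mt` → `Mount`}. The classical guarantee for submodular functions [6] therefore does not apply.

Theorem 4 of [1] nevertheless asserts a constant-factor guarantee for a greedy algorithm. That paper says that its argument draws on submodular optimization, but does not print it, and we know of no later published proof. The simplest route we know to the same constant appears in work on byte-pair encoding [2]. It bounds the optimum in terms of the current value and the next gain, and then solves a recurrence.

### Overview and Contributions

We write an optimal solution on a list and delete one entry for every token that the greedy algorithm covers, *whether or not that token conflicts with the list*. These apparently wasteful deletions make the list shrink by a fixed factor in every iteration. The length of the list is then the only quantity we have to follow.

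Section 2 defines the problem, and Section 3 gives the algorithm and the complete proof. Section 4, which the proof does not need, examines the hypotheses and the constant. Section 5 credits the ingredients and says exactly what is saved over the recurrence argument.

## 2. PRELIMINARIES

We use the model of [1]. The input $E^+$ consists of pairs $\langle X_i,Y_i\rangle$, $1\le i\le N$, of token sequences. A *position* is one occurrence of a token in one of these $2N$ strings. A *rule* $x\to y$ is a pair of nonempty token sequences. It is a *unit rule* if $|x|=|y|=1$.

**Definition 1.** An *application* of $x\to y$ consists of an occurrence of $x$ in some $X_i$ and an occurrence of $y$ in the corresponding $Y_i$. It *covers* these $|x|+|y|$ positions. An *alignment* is a set of applications, no two of which cover a common position. □

**Definition 2.** The *coverage* $Cov(\mathcal R)$ of a rule collection $\mathcal R$ is the largest number of positions covered by an alignment that uses only rules of $\mathcal R$. □

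Different pairs share no positions, so this equals the sum of per-pair coverages used in [1].

**Top-$k$ Rule Learning Problem:** Given $E^+$, prior rules $\mathcal R_p$ and an integer $k\ge1$, choose a set $\mathcal R$ of $k$ rules from the permitted rule space to maximize $Cov(\mathcal R_p\cup\mathcal R)$.

We write $\mathcal R_{\rm opt}$ for an optimal choice.

## 3. RULE LEARNING ALGORITHM

The greedy algorithm of [1] grows an alignment $A$. Call an application *free* if $A$ covers none of its positions. The *support* of a rule is the largest number of positions that non-overlapping free applications of that rule can cover. The algorithm runs as follows.

1. Let $A$ be an alignment of maximum coverage using only $\mathcal R_p$. It is empty if $\mathcal R_p=\emptyset$.
2. Repeat $k$ times: pick a rule of maximum support, and add to $A$ applications of it that attain this support.
3. Output the set $\mathcal R_{\rm gdy}$ of picked rules.

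Ties are broken arbitrarily. If every support is zero, the iteration leaves $A$ unchanged. The candidate sets maintained in [1] are just the sets of free applications.

### Analysis of the Greedy Algorithm

**Theorem 1** (Theorem 4 of [1])**.** *Let $\mathcal R_p=\emptyset$ and let only unit rules be permitted. For every input and every $k\ge1$,*
$$Cov(\mathcal R_{\rm gdy})\ \ge\ \tfrac12\left(1-e^{-2}\right)Cov(\mathcal R_{\rm opt}).$$

**Proof:** List the $m=\frac12Cov(\mathcal R_{\rm opt})$ applications of an optimal alignment. For each position that the algorithm covers, delete one entry while any remain: the entry covering that position if there is one, and an arbitrary entry otherwise. The entries do not overlap, so those left on the list stay free.

If an iteration starts with $n$ entries, at least $n/k$ of them use the same rule. That rule has support at least $2n/k$, so the iteration covers at least $2n/k$ new positions. It therefore leaves at most $\max\{0,\,n-2n/k\}\le e^{-2/k}n$ entries.

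After $k$ iterations, at least $(1-e^{-2})m$ entries have been deleted, each for a different position covered by $A$. Since $A$ uses only $\mathcal R_{\rm gdy}$, the theorem follows. □

| Id | Left | Right |
|---|---|---|
| 1 | Mt Rd | Mount Road |
| 2 | Mt | Mount Road |
| 3 | Mt Rd | Road |
| 4 | Mt | Mount |
| 5 | Rd | Road |

*Figure 1: Input pairs for Example 1*

**Example 1.** Take $k=2$ in Figure 1. The optimal rules `Mt` → `Mount` and `Rd` → `Road` give a list of six applications. The algorithm may begin with `Mt` → `Road`, which ties with them at support 6. Four of the positions it covers delete the four entries from pairs 1–3. The other two, `Road` in pair 2 and `Mt` in pair 3, conflict with nothing, but we let them delete the entries from pairs 4 and 5 anyway. The empty list certifies that the algorithm has already reached half of the optimal coverage. □

## 4. EXTENSIONS AND LIMITS

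### 4.1 Prior Rules and Longer Rules

If we list positions instead of applications, the same proof handles prior rules and longer rules. The guarantee concerns total coverage, including the part due to $\mathcal R_p$.

**Theorem 2.** *Suppose that every prior rule and every permitted rule $x\to y$ has $|x|+|y|\le\ell$. Then*
$$Cov(\mathcal R_p\cup\mathcal R_{\rm gdy})\ \ge\ \frac{1-e^{-\ell}}{\ell}\,Cov(\mathcal R_p\cup\mathcal R_{\rm opt}).$$

**Proof:** List the $M=Cov(\mathcal R_p\cup\mathcal R_{\rm opt})$ positions covered by an optimal alignment. Call the optimal application covering such a position its *owner*. For each position that the algorithm covers, including in Step 1, delete $\ell$ entries, or all of them if fewer remain. First delete the entries whose owner covers that position, of which there are at most $\ell$, and then arbitrary ones.

The owners of the remaining entries stay free. After Step 1, none of them uses a prior rule, since it would then extend the maximum alignment chosen in that step.

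So if an iteration starts with $n$ entries, free applications of one rule of $\mathcal R_{\rm opt}$ own at least $n/k$ of them. The iteration covers at least $n/k$ new positions and leaves at most $\max\{0,\,n-\ell n/k\}\le e^{-\ell/k}n$ entries. In total at least $(1-e^{-\ell})M$ entries are deleted, at most $\ell$ for each position covered by $A$. □

### 4.2 Tightness

The arbitrary deletions cost nothing in the worst-case constant. Our construction has the same design as the hard inputs for byte-pair encoding in [2, 5].

**Theorem 3.** *No constant larger than $\frac12(1-e^{-2})$ makes Theorem 1 true for all $k$, however ties are broken.*

**Proof:** Fix an integer $d\ge17$, and let $s=2d$ and $k=s^2$. For $0\le t\le s$, define the positive integers $c_t=d^s(1-1/d)^t$. Then $c_t/d=c_t-c_{t+1}$ for $t<s$. Since $(1-1/d)^d\ge1/4$, we also have $c_s\ge c_0/16>c_0/d$.

Take distinct tokens $x_a,y_b,u_{a,p},v_{b,p}$ for $0\le a,b<s$ and $1\le p\le d$. The *level* of $(a,b)$ is $(a+b)\bmod s$. The input contains:

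- $c_t/d$ copies of $\langle x_a\,v_{b,p},\ y_b\,u_{a,p}\rangle$ for each $a,b,p$, where $t$ is the level of $(a,b)$;
- $c_s-1$ copies of each pair $\langle x_a,\,u_{a,p}\rangle$ and of each pair $\langle v_{b,p},\,y_b\rangle$.

Call the $2sd=k$ rules $x_a\to u_{a,p}$ and $v_{b,p}\to y_b$ *good*. Each has $\sum_{t<s}c_t/d+c_s-1=c_0-1$ applications, and together these cover every position exactly once. Hence $Cov(\mathcal R_{\rm opt})=2k(c_0-1)$.

Call the $k$ rules $x_a\to y_b$ *decoys*. Suppose that the algorithm has picked only decoys so far, and let $t$ be the lowest level with an unpicked decoy. No pair admits two decoy applications, so this decoy has support $2c_t$, while picked decoys have support zero. A good rule is blocked in all pairs of level below $t$, so its support is at most
$$2\Big(\sum_{t\le h<s}c_h/d+c_s-1\Big)=2(c_t-1).$$
The only other rules with applications are the rules $v_{b,p}\to u_{a,p}$, each of support at most $2c_0/d<2c_t$. The next pick is therefore a new decoy.

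Thus $\mathcal R_{\rm gdy}$ consists of all the decoys, and its coverage is $2s\sum_{t<s}c_t=k(c_0-c_s)$. As $d\to\infty$, the ratio $(c_0-c_s)/(2(c_0-1))$ tends to $\frac12(1-e^{-2})$. □

### 4.3 Token Weights

Coverage in Theorem 4 of [1] is unweighted. That paper also defines a variant in which each position counts with the weight of its token. The corresponding greedy algorithm has no constant guarantee, even with unit rules and no prior rules.

**Example 2.** For $k\ge2$, take the pairs $\langle x,\ y\,z_i\rangle$ for $1\le i\le k$ and $\langle p_i,q_i\rangle$ for $1\le i<k$. Each $z_i$ has weight $k$, and every other token has weight 1. The algorithm first picks $x\to y$, whose support $2k$ exceeds the support $k+1$ of each $x\to z_i$. It then picks the rules $p_i\to q_i$, for a weighted coverage of $4k-2$. The rules $x\to z_i$ achieve $k(k+1)$, so the ratio is below $4/k$. □

## 5. RELATED WORK

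The problem, the algorithm and the statement of Theorem 1 are due to Arasu, Chaudhuri and Kaushik [1]. Both counting ideas in our proof are classical. Averaging over the $k$ parts of an optimum to obtain geometric decay comes from the analysis of greedy submodular maximization [6] and maximum coverage [3]. The fact that a covered vertex blocks at most one optimal edge underlies the factor $\frac12$ for greedy matching (see [4]).

Stan et al. [7] obtain $\frac12(1-e^{-2})$ for two-stage submodular maximization. Their algorithm may replace earlier choices, which the algorithm of [1] never does.

The closest argument is that of Baliga, Xie and Byju [2] for byte-pair encoding. They credit the case of short optimal tokens to Yang, and the mechanism of the tight examples to Kozma and Voderholzer [5] and to Yang. Most of their work deals with nested merges, which do not arise here, so the fair comparison is with their outline adapted to unit rules. With $G_j$ the number of positions covered after $j$ iterations, it has three steps:

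1. Split the optimal applications into blocked and free ones, and bound each part, to get $\mathrm{OPT}\le2G_j+k(G_{j+1}-G_j)$.
2. Introduce the possibly negative deficit $D_j=\mathrm{OPT}-2G_j$, and rearrange to get $D_{j+1}\le(1-2/k)D_j$.
3. Unroll the recurrence, compare it with the exponential, and solve for $G_k$.

Our proof never counts blocked applications, and it needs neither the inequality of the first step nor the change of variable of the second. Geometric decay follows directly from the pigeonhole principle on the list. The underlying count is the same, since the list has length $\max\{0,D_j/2\}$. The gain over this already short outline is therefore modest: it removes steps but introduces no new principle.

## 6. CONCLUSION

The greedy guarantee for unit rules without priors follows from one observation. If each covered position deletes one optimal application, then each iteration shrinks the list of optimal applications by a factor of at least $e^{2/k}$. The resulting constant is tight, and the argument extends to prior and learned rules of bounded length. We have not determined the exact ratio for a fixed $k$, or whether Theorem 2 is tight for $\ell>2$.
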